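# Sharp Iteration Exponents under Small Gaussian Noise for the Proximity Point Algorithm with Anisotropic Total Variation and Haar Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximity point algorithm of Zhu, Shu and Cheng, started at zero, for denoising with anisotropic total variation and a Haar wavelet penalty. For bounded data, its root mean square error stays below $\epsilon$ after $O(\epsilon^{-2})$ iterations. The model is polyhedral, so convergence is eventually linear, and one might expect noise to remove the slow instances. We show that it does not. For every small $\epsilon$, on grids of side at least $\operatorname{polylog}(1/\epsilon)$, we construct an image with the following property. After Gaussian noise of level $1/\operatorname{polylog}(1/\epsilon)$ is added, the algorithm needs $\epsilon^{-2}/\operatorname{polylog}(1/\epsilon)$ iterations with high probability. With Nesterov acceleration it needs $\epsilon^{-1}/\operatorname{polylog}(1/\epsilon)$ iterations. Both exponents are optimal. The proof builds from pixel differences and Haar coefficients a Klee–Minty cone whose multipliers follow a tent map.

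**AMS subject classifications:** 68U10, 65K10, 90C25

**Key words:** Proximity operator, total variation, Haar wavelet, lower bound, smoothed analysis.

## 1 Introduction

The total variation (TV) model of Rudin, Osher and Fatemi [1] is often combined with an $\ell_1$ penalty on wavelet coefficients; see, for example, [2]. Zhu, Shu and Cheng [3] call this combination the TVL1L2 model. They solve it by a $\kappa$-averaged fixed point scheme that extends the FP²O algorithm [4] and the Bermúdez–Moreno algorithm [5]. They prove convergence, give no rate, and test the scheme on noisy images with a two-level Haar transform. We ask what rate can be proved for noisy data.

Three groups of results bear on this question. The first gives sublinear bounds. The scheme is a relaxed gradient projection method for the dual problem. For such methods the error in the image after $m$ steps is $O(m^{-1/2})$, and acceleration improves this to $O(m^{-1})$ [6, 7]. The classical lower bounds for first-order and splitting methods use special data, in a dimension that is infinite or comparable with $m$ [8, 9].

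The second group gives linear convergence for polyhedral penalties. The global rate is governed by a Hoffman constant [10, 11], and the local rate by the constraints active at the solution [12]. For anisotropic TV alone the matrix is totally unimodular, so on $N$ pixels the Hoffman constant is $O(N)$ [13, Lemma 3.5]. Gradient projection then gains a digit every $O(N^2)$ steps. The Haar penalty alone is handled by one thresholding step.

The third group comes from smoothed analysis. Noise of inverse polynomial size removes the exponentially bad instances of the shadow simplex method [14], of the Lasso path [15], and of gradient methods for matrix games [16]. These results perturb the matrix. In imaging the matrix is fixed and only the data are noisy. There is still a reason to expect a gain: a badly conditioned active set corresponds to a very thin region of data, and noise should move the data out of it.

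We show that for the TVL1L2 model such thin regions can together carry almost all of the probability. The contributions are as follows.

- We prove that the exponent $1/2$ cannot be improved for anisotropic TV–Haar denoising under Gaussian noise of inverse polynomial size, even at the cost of polynomial factors in the number of pixels and the inverse noise level. This holds from the zero starting point, for all positive weights, every fixed Haar depth, and the whole parameter range of [3, Proposition 5.6].
- We prove the same for the exponent $1$ of the accelerated scheme.
- We obtain these bounds already on images whose size is polylogarithmic in the number of iterations.

We know of no earlier result of this kind, even for box-constrained least squares with a freely chosen matrix.

Section 2 states the main theorem. Section 3 constructs the image. Section 4 finds the solution for noisy data and relates the construction to earlier ones. Section 5 analyzes the iterations, and Section 6 concludes.

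## 2 Problem formulation

Fix $J\ge1$ and $\beta_1,\beta_2>0$, and put $Z=2^{J+2}$. Images are periodic $n\times n$ arrays, where $Z$ divides $n$, and $N=n^2$. Let $B$ be the matrix of horizontal and vertical forward differences. Let $W$ be the orthonormal Haar transform with $J$ levels. Thus each dyadic block of side $2^j$, $1\le j\le J$, carries a left–right, a top–bottom and a diagonal row with entries $\pm2^{-j}$. Blocks of side $2^J$ also carry a constant row. We consider

$$\min_u\ \tfrac12\|u-f\|^2+\beta_1\|Bu\|_1+\beta_2\|Wu\|_1, \tag{2.1}$$

where $\|\cdot\|$ is the Euclidean norm, and denote the minimizer by $u^*$.

Put $T=(B;W)$, so that $\|T\|^2=9$. Subscripts on $T$ select rows. Let $\beta_{(i)}$ be the weight of row $i$, and define

$$\mathcal C=\{p:|p_i|\le\beta_{(i)}\ \text{for all } i\},\qquad u(p)=f-T^\top p,\qquad D(p)=\tfrac12\|u(p)\|^2 .$$

A point $p^*\in\mathcal C$ minimizes $D$ on $\mathcal C$ if and only if

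$$p_i^*=\beta_{(i)}\operatorname{sign}(T_iu(p^*))\quad\text{whenever }T_iu(p^*)\ne0. \tag{2.2}$$

In that case $u^*=u(p^*)$, and for $p\in\mathcal C$,

$$\Gamma(p):=D(p)-D(p^*)=\tfrac12\|u(p)-u^*\|^2+\sum_i|T_iu^*|\,|p_i-p_i^*|. \tag{2.3}$$

With $A=I$ and $p=\lambda(v_1;v_2)$, scheme (4.5) of [3] reads

$$u^m=u(p^m),\qquad p^{m+1}=\kappa p^m+(1-\kappa)P_{\mathcal C}(p^m+\lambda Tu^m), \tag{2.4}$$

where $P_{\mathcal C}$ is the projection onto $\mathcal C$. We allow $0\le\kappa<1$ and $0<\lambda\le2/9$, except for the pair $(\kappa,\lambda)=(0,2/9)$. The accelerated scheme [6, 7], with $0<\lambda\le1/9$, is

$$p^m=P_{\mathcal C}\big(\hat p^m+\lambda Tu(\hat p^m)\big),\qquad u^m=u(p^m),\qquad \hat p^{m+1}=p^m+\frac{t_m-1}{t_{m+1}}(p^m-p^{m-1}). \tag{2.5}$$

Here $\hat p^1=p^0$, $t_1=1$, and $t_{m+1}>1$ solves $t_{m+1}^2-t_{m+1}=t_m^2$, so that $m/2\le t_m\le m$. Both schemes start at $p^0=0$.

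The quantity controlled by a convergence rate is

$$m_\epsilon(f)=\min\{m:\ \|u^j-u^*\|\le\epsilon\sqrt N\ \text{ for all }j\ge m\}.$$

For $\epsilon\le 1$, the standard estimates (Lemma 5.1) give $m_\epsilon(f)\le C(1+\|f\|^2/N)\epsilon^{-2}$ for (2.4) and $m_\epsilon(f)\le C\epsilon^{-1}$ for (2.5).

**Theorem 2.1.** *Fix $J,\beta_1,\beta_2$ and one of the two schemes with its parameters. There is a constant $C$ with the following property. Let $\epsilon$ be sufficiently small, let $L=\log(1/\epsilon)$, and let $n\ge L^C$ be a multiple of $Z$. Then there are an image $f_0$ with $\|f_0\|_\infty\le CL$ and a noise level $\sigma\ge L^{-C}$ such that, for $f=f_0+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$, with probability at least $1-1/L$,*

$$m_\epsilon(f)\ge L^{-C}\epsilon^{-2}\quad\text{for (2.4)},\qquad m_\epsilon(f)\ge L^{-C}\epsilon^{-1}\quad\text{for (2.5)}.$$

Taking $n$ polynomial in $L$ gives the following consequence. For no constants $c,\delta>0$ does the estimate

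$$\|u^m-u^*\|\le (N/\sigma)^c\,m^{-1/2-\delta}\qquad\text{for all }m\ge1$$

hold for (2.4) with probability at least $1/2$, for all $n$, all $\sigma\le1$ and all $\|f_0\|_\infty\le n$. The same is true for (2.5) with $m^{-1-\delta}$.

From now on $k$ is a large integer, and $o(\cdot)$ refers to $k\to\infty$. The letter $C$ denotes constants that depend only on $J,\beta_1,\beta_2,\kappa,\lambda$. Until the final proof we take $n=Zk^{10}$.

## 3 Construction of the image

The image contains a chain of $k$ constraints that amplifies errors by about $2^k$. The chain has $2^k$ possible active sets. The noise selects one of them, but all of them amplify equally. At the end of the chain, one dual variable drifts for about $4^k$ steps of (2.4). This causes an error of about $4^{-k}$, which the chain turns into an error of about $2^{-k}$.

### 3.1 A Klee–Minty cone

Let $s=2-1/k$ and $d=4k+2$. Write vectors in $\mathbb R^d$ as $X=(a_0,\dots,a_{3k},x_0,\dots,x_k)$. Two integers $1\le i_1\le k$ and $1\le i_2\le3k$ will be chosen later. Put $\eta=2^{-i_1}$ and $\omega=2^{-i_2}$.

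Let $M$ be the matrix with *equality rows*

$$\mathsf A_i:\ a_{i-1}-2a_i\quad(1\le i\le3k),\qquad \mathsf L:\ x_k,$$

and *inequality rows*

$$\mathsf K_j^\pm:\ a_{i_1+2j}+sx_j\pm x_{j-1}\quad(1\le j\le k),\qquad \mathsf D:\ a_{i_2}+x_k .$$

For a vector $y$ indexed by the rows, write $y_j^\pm$ for its entry at $\mathsf K_j^\pm$, and set $y_0^\pm=0$. Then

$$\begin{aligned}(M^\top y)_{x_j}&=s(y_j^++y_j^-)+y_{j+1}^+-y_{j+1}^-\qquad(0\le j<k),\\ (M^\top y)_{x_k}&=s(y_k^++y_k^-)+y_{\mathsf D}+y_{\mathsf L}.\end{aligned} \tag{3.1}$$

For $i\ge1$, the entry $(M^\top y)_{a_i}$ is $y_{\mathsf A_{i+1}}-2y_{\mathsf A_i}$ plus the entries of $y$ at the inequality rows containing $a_i$, where $y_{\mathsf A_{3k+1}}=0$. Hence the $y_{\mathsf A_i}$ can be chosen, by downward recursion, to give these entries any prescribed values. The same recursion shows that

$$\max_i|y_{\mathsf A_i}|\le\max_{i\ge1}|(M^\top y)_{a_i}|+2\max_{j,\pm}|y_j^\pm|+|y_{\mathsf D}|. \tag{3.2}$$

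For $\varsigma\in\{-1,0,1\}^k$, define $X(\varsigma)$ by

$$a_i=2^{-i},\qquad x_k=0,\qquad x_{j-1}=-\varsigma_j(\eta4^{-j}+sx_j).$$

Let $X^{(j)}=X(\varsigma_1,\dots,\varsigma_j,0,\dots,0)$. Its coordinates $x_j,\dots,x_k$ vanish.

**Lemma 3.1.** *We have $|x_j|\le\eta4^{-j}/2$, $1\le\|X(\varsigma)\|\le2$, and $\|X(\varsigma)-X^{(j)}\|\le2\eta2^{-j}$. If $\varsigma\in\{\pm1\}^k$, then at $X(\varsigma)$ the equality rows and the rows $\mathsf K_j^{\varsigma_j}$ vanish, the row $\mathsf K_j^{-\varsigma_j}$ is at least $\eta4^{-j}/k$, and the row $\mathsf D$ equals $\omega$.*

*Proof.* The bound on $x_j$ follows by downward induction from $s\le2$, and it gives the bound on the norm. The coordinates $x_i$ of $X(\varsigma)$ and $X^{(j)}$ differ by at most $\eta4^{-i}/2$ for $i\ge j$, and by at most $2^{j-i}\eta4^{-j}/2$ for $i<j$. Summing gives the third bound. The row $\mathsf K_j^{-\varsigma_j}$ equals $2(\eta4^{-j}+sx_j)\ge(2-s)\eta4^{-j}$. The other values follow from the definition. □

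### 3.2 Realization by differences and Haar coefficients

For an image $\bar u$, let $S=\{i:T_i\bar u\ne0\}$, and let $F$ be the set of the remaining rows. Put $p_i^\circ=\beta_{(i)}\operatorname{sign}(T_i\bar u)$, so that $p^\circ_F=0$.

**Lemma 3.2.** *There are an integer image $\bar u$ with $\|\bar u\|_\infty\le Ck$, a set of wire pixels, and a matrix $\Pi\in\mathbb R^{d\times N}$ with $\Pi\Pi^\top=4k^2I$, such that the following hold uniformly in $i_1,i_2$.*

*(a) The set $F$ consists of one row $e_r$ of $B$ for each row $r$ of $M$, and a set $H$ of further rows. The rows of $T_F$ and $\Pi$ are supported on wire pixels. The set $H$ contains a subset of $\ell\asymp k^{10}$ rows, called the tail. Only $O(k^3)$ rows of $F$ lie outside the tail.*

*(b) If $\gamma\in\mathbb R^d$ and $\chi$ is supported on $H$, then $\|\gamma\|+\|\chi\|\le k^C\|\Pi^\top\gamma+T^\top\chi\|$.*

*(c) For each $r$ there is a vector $c_r$, supported on $H\cup\{e_r\}$ and equal to $1$ at $e_r$, with*

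$$T^\top c_r=\Pi^\top M_r^\top,\qquad \|c_r\|_\infty\le Ck.$$

*On the tail, $c_{\mathsf L}$ has entries $\pm1$ and all other $c_r$ vanish.*

*(d) The vector $TT^\top p^\circ$ vanishes on the tail.*

*Proof. Junctions.* Divide the grid into $Z\times Z$ tiles, with rows and columns numbered from $0$ in each tile. Horizontal wires run along row $0$, and vertical wires along column $3$. Where a vertical wire passes a horizontal one, use the following pattern, continued straight to the right and downward. Dots are background pixels, and digits mark the four arms.

```
1 1 1 2 . 4 4 4
. . 3 4 4 4 . .
. . 3 . . . . .
. . 3 3 . . . .
. . . 3 . . . .
```

Different arms touch only in the Haar block $\begin{pmatrix}u_1&u_2\\u_3&u_4\end{pmatrix}$ formed by rows $0,1$ and columns $2,3$. Its top–bottom and left–right coefficients vanish, respectively, when

$$u_4=u_1+(u_2-u_3),\qquad u_4=u_1-(u_2-u_3). \tag{3.3}$$

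At a *positive adder* we impose the first equation, and at a *negative adder* the second. At a *crossing* we impose both, which means $u_4=u_1$ and $u_3=u_2$.

*Layout.* From top to bottom, in separate rows of tiles, place horizontal *buses* $1,\dots,2d$, then two horizontal strands for each row $r$ of $M$, then buses $2d+1,\dots,4d$. Join the two strands of $r$ at both ends to form a *ring*. Let $e_r$ be one of the vertical edges at its left end.

A *line of type $j$* is a vertical wire attached to bus $j$ at its top and to bus $2d+j$ at its bottom. Each line has its own column of tiles, and all buses and strands extend across these columns. For each entry $M_{ri}$, place $k|M_{ri}|$ pairs of neighbouring lines, of types $2i-1$ and $2i$. The two lines of a pair meet the upper strand of ring $r$ in adders of signs $\operatorname{sign}M_{ri}$ and $-\operatorname{sign}M_{ri}$, respectively. All other junctions are crossings.

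This uses $O(k)\times O(k^2)$ tiles. Now prolong ring $\mathsf L$ to the right by $\lfloor k^{10}/2\rfloor$ tiles. The horizontal edges inside the two added straight pieces form the tail. Leave a margin of empty tiles around the figure. With $o_j$ the left endpoint of bus $j$, define

$$(\Pi u)_i=k\big[u(o_{2i-1})-u(o_{2d+2i-1})-u(o_{2i})+u(o_{2d+2i})\big].$$

*The image.* Give bus $j$ the value $j$. Give a line of type $j$ the value $j$ above its adder and $2d+j$ below it. Give each ring the value $8d$, except between the two adders of a pair, where (3.3) dictates $6d$ or $10d$. Give a background pixel at position $(i,j)$ of its tile the value $30dZ^2\,3^{Zi+j}$.

(a) Every difference involving a background pixel is nonzero. Every Haar block other than a junction block contains a background pixel. The last such pixel in reading order exceeds the sum of all other pixels of the block, so all coefficients of the block are nonzero.

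At an adder the four values are distinct and positive. At a crossing the two values are distinct and positive. In either case the only rows within the junction block that vanish are the imposed ones. Hence $F$ consists of the edges along wires and the imposed Haar rows, and (a) follows.

(b) We solve for $u$ when $\Pi u$ and $T_Hu$ are prescribed. Set $u=0$ on the background and at the upper endpoint of each $e_r$. Choose the values $u(o_j)$ to give $\Pi u$. Then propagate along the buses, along each line from both ends toward its adder, and clockwise around each ring.

The two rows at a crossing amount to prescribing $u_4-u_1$ and $u_3-u_2$, so each prescribed value is used exactly once. Every pixel value is a sum of $O(N^2)$ prescribed values with bounded coefficients. Thus $(\Pi;T_H)$ has a right inverse of norm at most $k^C$, which gives (b).

(c) Write $T_{e_r}u$ as the sum of the increments of $u$ clockwise around ring $r$. An increment along a wire or through a crossing is a combination of rows in $H$. An increment through an adder is $\pm(u_2-u_3)$ plus a multiple of a row in $H$.

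For a line of type $j$, telescope $u_2$ and $u_3$ back to $o_j$ and $o_{2d+j}$. The resulting terms at the bus endpoints add up to $M_r\Pi u$. The ring has $O(k)$ adders, so each row of $H$ receives a coefficient $O(k)$. A tail edge is used only for $r=\mathsf L$, and then exactly once.

(d) It suffices to show that $T^\top p^\circ$ is constant along each added piece. Both vertical neighbours of one of its pixels are larger background pixels, so the rows of $B$ contribute $-2\beta_1$.

In a Haar block meeting the piece, the dominant pixel is the lower right one. Each filter of this block therefore enters $T^\top p^\circ$ with the sign that makes it positive there. With these signs, the left–right and diagonal filters cancel on the upper half of the block, where the wire lies. The remaining filters contribute a constant that depends only on the level. □

### 3.3 The clean image

Let $P_V$ be the orthogonal projection onto $V=\ker T_H$. By Lemma 3.2(b), the matrix

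$$G=(\Pi P_V\Pi^\top)^{-1}$$

exists and has norm at most $k^C$. Choose a power of two $Q$ with $n\le Q\le k^C$, independent of $i_1,i_2$, that bounds both $\|G\|$ and the factor in Lemma 3.2(b). Note that $\|\Pi\|\le Q$ and $\|G^{-1}\|\le4k^2\le Q$. Set

$$R=k^{-3},\qquad \sigma=Q^{-10},\qquad \Delta=Q^{-12},\qquad \eta=Q^{-17}.$$

This fixes $i_1=O(\log k)$. The integer $i_2$ is chosen in Proposition 5.3, and no constant before that point depends on it.

Define $b^0\in\mathbb R^d$ by

$$b^0_{a_0}=Q^{-6},\qquad b^0_{a_i}=0\ \ (i\ge1),\qquad b^0_{x_j}=-\Big(1-\frac1{2k}\Big)R\ \ (j<k),\qquad b^0_{x_k}=-4R.$$

Let $\bar p$ agree with $p^\circ$, except that $\bar p_{e_r}=\beta_1$ for the inequality rows $r$. The clean image is

$$f_0=\Lambda\bar u+T^\top\bar p+\Pi^\top b^0, \tag{3.4}$$

where $\Lambda$ is a constant. We record three facts about $f=f_0+\xi$ when $\|\xi\|\le1$.

First, the rows in $S$ saturate. Let $\beta=\max(\beta_1,\beta_2)$. If $\|p\|_\infty\le3\beta$, then $\|u(p)-\Lambda\bar u\|_\infty$ is bounded independently of $k$ and $\Lambda$. Also $|T_i\bar u|\ge2^{-J}$ on $S$. We fix $\Lambda$ so large that, for all such $p$,

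$$\operatorname{sign}(T_i\bar u)\,T_iu(p)\ge1,\qquad \big[P_{\mathcal C}(p+\lambda Tu(p))\big]_i=p_i^\circ\qquad(i\in S). \tag{3.5}$$

In particular $\|f_0\|_\infty\le Ck$.

Second, Lemma 3.2(a) and (d) give

$$\Xi:=\|T_Ff\|+\|T_FT^\top p^\circ\|\le Ck^{3/2}. \tag{3.6}$$

Third, consider a vector of the form

$$p=\bar p-\sum_ry_rc_r+\chi,\qquad \|y\|_\infty\le CR,\quad \operatorname{supp}\chi\subset H,\quad \|\chi\|=o(1). \tag{3.7}$$

Since $k^2R\to0$, we have $\|p-\bar p\|_\infty=o(1)$. For an inequality row, $p_{e_r}=\beta_1-y_r$. All other coordinates in $F$ are $o(1)$. Hence $p\in\mathcal C$ exactly when $y_r\ge0$ for all inequality rows.

## 4 The fixed point for noisy data

### 4.1 The exact solution

**Proposition 4.1.** *Let $\xi\sim\mathcal N(0,\sigma^2I)$. There is an event $\mathcal G$ of probability at least $1-k^{-2}$ on which $\|\xi\|\le1$ and the following holds. There are $\varsigma\in\{\pm1\}^k$, $\mu\in[Q^{-8},1]$, and a dual solution $p^*$ of the form (3.7) such that*

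$$y_j^{\varsigma_j}\ge\Delta,\qquad y_j^{-\varsigma_j}=y_{\mathsf D}=0,\qquad y_{\mathsf L}\ge R,$$

$$T_Hu^*=0,\qquad T_{e_r}u^*=\mu M_rX(\varsigma).$$

*Proof.* Put $b=b^0+G\Pi P_V\xi$. This is a Gaussian vector with covariance $\sigma^2G$. On the convex set $\mathcal X=\{X:a_0=1,\ \|X\|\le2\}$ define

$$\mu(X)=\frac{\langle X,b\rangle}{\langle X,GX\rangle},\qquad h(X)=\mu(X)GX-b,$$

so that $\langle X,h(X)\rangle=0$. Define also the perturbed tent map orbit

$$g_0(X)=0,\qquad g_{j+1}(X)=h(X)_{x_j}-s|g_j(X)|\qquad(0\le j\le k). \tag{4.1}$$

We look for signs satisfying $\varsigma_j=\operatorname{sign}g_j(X(\varsigma))$.

*Choice of the signs.* For $j=0,\dots,k-1$ in turn, let $\varsigma_{j+1}$ be the sign of $g_{j+1}(X^{(j)})$. By induction, $X^{(j)}$ and $\mu(X^{(j)})$ depend only on the entries of $b$ at $a_0,\dots,a_{3k},x_0,\dots,x_{j-1}$. So $g_{j+1}(X^{(j)})$ equals $-b_{x_j}$ plus a function of the other entries.

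Given the other entries, $b_{x_j}$ is Gaussian with variance $\sigma^2/(G^{-1})_{x_jx_j}\ge\sigma^2/(4k^2)$. Therefore

$$\Pr\big(|g_{j+1}(X^{(j)})|<2\Delta\big)\le4k\Delta/\sigma=4kQ^{-2}.$$

Let $\mathcal G$ be the event that none of these $k$ events occurs and that $\|\xi\|\le2n\sigma$. By Chebyshev's inequality the last condition fails with probability at most $1/N$. Thus $\Pr(\mathcal G)\ge1-k^{-2}$.

On $\mathcal G$ we have $\|b-b^0\|\le2Q^{-7}$ and $\|b\|\le1$. Since $\langle X,GX\rangle\ge1/Q$ on $\mathcal X$, the map $h$ is $CQ^4$-Lipschitz there. Write $X=X(\varsigma)$. By (4.1) and Lemma 3.1,

$$|g_{j+1}(X)-g_{j+1}(X^{(j)})|\le2^{j+1}\cdot CQ^4\cdot2\eta2^{-j}\le\Delta .$$

Hence $\varsigma_jg_j(X)\ge\Delta$ for $1\le j\le k$. From now on $\mu$, $h$ and $g_j$ are evaluated at this $X$.

*The multipliers.* We have $\langle X,b\rangle=Q^{-6}+O(Q^{-7})$. It follows that $Q^{-8}\le\mu\le2Q^{-5}$ and $\|h+b^0\|\le CQ^{-4}$. In particular,

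$$(s-1)R\le h_{x_j}\le R\qquad(j<k).$$

Then (4.1) gives $|g_j|\le R$ for $j\le k$ by induction, and $R\le g_{k+1}\le5R$.

Set $y_j^{\varsigma_j}=|g_j|$, $y_j^{-\varsigma_j}=y_{\mathsf D}=0$ and $y_{\mathsf L}=g_{k+1}$. By (3.1), $M^\top y$ agrees with $h$ at every $x_j$. Choose the $y_{\mathsf A_i}$ so that they also agree at $a_1,\dots,a_{3k}$. By (3.2), $\|y\|_\infty\le CR$.

By Lemma 3.1, $M^\top y$ is orthogonal to $X$, and so is $h$. Since $X$ has $a_0=1$, the two vectors agree at $a_0$ as well. Thus $M^\top y=h$.

*Return to the grid.* Put $\psi=\Pi^\top(b^0+h)+\xi$, so that $\|\psi\|\le CQ^{-3}$. Let $\chi$ be supported on $H$ with $T^\top\chi=\psi-P_V\psi$. Lemma 3.2(b) gives $\|\chi\|\le CQ^{-2}$. Define $p^*$ by (3.7). Then $p^*\in\mathcal C$, and

$$u(p^*)=\Lambda\bar u+P_V\psi,\qquad \Pi P_V\psi=G^{-1}(b+h)=\mu X .$$

So $T_Hu(p^*)=0$, and Lemma 3.2(c) gives $T_{e_r}u(p^*)=\mu M_rX$. Condition (2.2) now follows from Lemma 3.1 on $F$ and from (3.5) on $S$. □

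### 4.2 Nearly optimal dual vectors

In this subsection we work on $\mathcal G$. Let $F^*=\{i:T_iu^*=0\}$. This set consists of $H$ and the $e_r$ for which $r$ is an equality row or one of the rows $\mathsf K_j^{\varsigma_j}$.

**Lemma 4.2.** *(a) There is a vector $z$, supported on $F^*$ and equal to $c_{\mathsf L}$ on the tail, with $\|z\|\le C\sqrt\ell$ and $\|T^\top z\|\le Ck2^{-k}$.*

*(b) There is $q\in\mathcal C$ with $q_S=p_S^\circ$, $\|q_F\|\le Ck^{3/2}$ and $\Gamma(q)\le\omega$.*

*Proof.* (a) Let $y'$ be $1$ at $\mathsf L$ and $0$ at $\mathsf D$ and at the rows $\mathsf K_j^{-\varsigma_j}$. Choose its other entries so that $M^\top y'$ vanishes except at $x_0$ and $a_0$. By (3.1), its entry at $\mathsf K_j^{\varsigma_j}$ has modulus $s^{j-k-1}$. Hence $\|y'\|_\infty\le C$ by (3.2), and

$$|(M^\top y')_{x_0}|=s^{-k}\le2\cdot2^{-k}.$$

Since $\langle X(\varsigma),M^\top y'\rangle=0$, the entry at $a_0$ is no larger in modulus. Take $z=\sum_ry_r'c_r$, so that $T^\top z=\Pi^\top M^\top y'$. Outside the tail, $z$ has $O(k^3)$ nonzero entries, each of size $O(k^2)$. Thus $\|z\|^2\le\ell+Ck^7$.

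(b) Let $y''$ be $1$ at $\mathsf D$, $-1$ at $\mathsf L$, and $0$ at all $\mathsf K_j^\pm$. Choose its other entries so that $M^\top y''$ vanishes except at $a_0$. Then $\|y''\|_\infty\le1$, and the entry of $M^\top y''$ at $a_0$ is $\langle X(\varsigma),M^\top y''\rangle=\omega$.

Obtain $q$ from $p^*$ by replacing $y$ with $y+y_{\mathsf L}y''$ in (3.7). Then $q\in\mathcal C$. The coefficient of $c_{\mathsf L}$ is now zero, so $\|q_F\|\le Ck^{3/2}$. By (2.3),

$$\Gamma(q)=2k^2y_{\mathsf L}^2\omega^2+\mu\omega y_{\mathsf L}\le\omega.\qquad\square$$

The next lemma shows that, once the gap is well below $4^{-k}$, only the direction joining $q$ to $p^*$ remains undetermined.

**Lemma 4.3.** *There is a constant $C_1$ with the following property. Let $p\in\mathcal C$ satisfy $4^k\Gamma(p)\le1$, and put $\tau=k^{C_1}2^k\sqrt{\Gamma(p)}$. Write $p^*-p=\sum_r\delta_rc_r+\chi'$ on $F$, with $\chi'$ supported on $H$. Then*

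$$\|\chi'\|,\ |\delta_j^\pm|,\ |\delta_{\mathsf D}+\delta_{\mathsf L}|\le\tau,\qquad |\delta_{\mathsf A_i}|\le|\delta_{\mathsf D}|+\tau,\qquad |\delta_{\mathsf D}|\le Q^8\Gamma(p)/\omega .$$

*Proof.* Write $\Gamma=\Gamma(p)$. From (2.3), (3.5), Lemma 3.1 and Proposition 4.1 we obtain the last bound, together with

$$\|T^\top(p^*-p)\|\le\sqrt{2\Gamma},\qquad \|(p^*-p)_S\|_1\le\Gamma,\qquad |\delta_j^{-\varsigma_j}|\le k^C4^j\Gamma .$$

Lemma 3.2(b) and (c) then give $\|M^\top\delta\|+\|\chi'\|\le k^C\sqrt\Gamma$. Put $\alpha_j=|\delta_j^{\varsigma_j}|$ and $\alpha_0=0$. The first line of (3.1) yields

$$\alpha_{j+1}\le2\alpha_j+k^C(\sqrt\Gamma+4^j\Gamma).$$

Hence $\alpha_j\le k^C(2^j\sqrt\Gamma+4^j\Gamma)$, and $4^j\Gamma\le2^k\sqrt\Gamma$ by assumption. The remaining bounds follow from the second line of (3.1) and from (3.2). □

### 4.3 The relationship with other constructions

The rows $\mathsf K_j^\pm$ describe a deformed cube of Klee–Minty type [17]. Related recursive constructions give exponentially long regularization paths [18, 19]. Repeated folding underlies the polyhedral approximation of the disc by Ben-Tal and Nemirovski [20], and tent maps with weights $4^{-j}$ appear in Yarotsky's approximation of the square [21]. Huiberts, Lee and Zhang [22] use a construction related to [20] for a polynomial smoothed lower bound on the shadow simplex method, with a perturbed matrix. Encoding linear relations by adders and crossings is familiar from hardness reductions such as [23, 24].

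The additional point here is Proposition 4.1. The slope $s<2$ keeps the multipliers bounded under noise far larger than $2^{-k}$, while $s^k$ is still of order $2^k$. Section 5 converts this amplification into an error of the iterates.

## 5 Convergence analysis

Put $\theta_m=m$ for (2.4) and $\theta_m=m^2$ for (2.5). The argument has three steps.

- Once $\theta_m$ is somewhat larger than $4^k$, the projection no longer acts on $F^*$.
- At that time the iterate is still close to $q$, so it has yet to travel to $p^*$.
- This changes $\langle z,p^m\rangle$ by a large amount. Since $T^\top z$ is tiny, the change requires a large accumulated error in $u^m$.

The first lemma is standard. We include the proof because its inequalities are used again.

**Lemma 5.1.** *For every grid, every $f$ and every $m\ge1$,*

$$\tfrac12\|u^m-u^*\|^2\le\Gamma(p^m)\le C(N+\|f\|^2)/\theta_m .$$

*For (2.5) the term $\|f\|^2$ may be omitted.*

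*Proof.* The first inequality is (2.3). For (2.5), the second follows from the bound $\Gamma(p^m)\le2\|p^0-p^*\|^2/(\lambda(m+1)^2)$ of [6, Theorem 4.4].

For (2.4), put $\rho=1-\kappa$, $p'=P_{\mathcal C}(p-\lambda\nabla D(p))$ and $p^+=p+\rho(p'-p)$. For any $p$ and any $q\in\mathcal C$, the projection inequality, convexity and $\|T\|^2=9$ give

$$\|p^+-q\|^2+2\rho\lambda\big(D(p')-D(q)\big)\le\|p-q\|^2+\rho(9\lambda-2+\rho)\|p'-p\|^2. \tag{5.1}$$

If $p\in\mathcal C$, we also have

$$D(p^+)\le D(p)-\frac\rho\lambda\Big(1-\frac{9\rho\lambda}2\Big)\|p'-p\|^2,$$

and $9\rho\lambda<2$. Thus, from any starting point $p^0\in\mathcal C$, the sequence $\Gamma(p^m)$ is nonincreasing and

$$\|p^m-q\|^2+2\rho\lambda\sum_{j<m}\big(D((p^j)')-D(q)\big)\le\|p^0-q\|^2+C\,\Gamma(p^0). \tag{5.2}$$

Take $q=p^*$ and $p^0=0$, and use $\Gamma(p^{j+1})\le\kappa\Gamma(p^j)+\rho\Gamma((p^j)')$. This gives $\sum_j\Gamma(p^j)\le C(N+\|f\|^2)$, and monotonicity finishes the proof. □

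**Lemma 5.2.** *Assume (3.5). For both schemes, every $q\in\mathcal C$ with $q_S=p_S^\circ$, and every $m\ge1$,*

$$\|(p^m-q)_F\|\le C\Big(\|q_F\|+\Xi+\sqrt{\theta_m\Gamma(q)}\Big).$$

*Proof.* Put $K=\|q_F\|+\Xi$, so that $\|T_Fu(q)\|\le CK$. Expanding $D$ around $q$ shows that

$$\|p-q\|\le CK,\quad D(p)-D(q)\le CK^2\qquad\text{if }p_S=p_S^\circ\text{ and }\|p_F\|\le\lambda\Xi. \tag{5.3}$$

For (2.4), let $\tilde p^m$ be the iterates started at $p^\circ$. By (5.2) and (5.3),

$$\|\tilde p^m-q\|^2\le CK^2+Cm\Gamma(q).$$

By (3.5), $\tilde p_S^m=p_S^\circ$ and $p_S^m=(1-\kappa^m)p_S^\circ$. The projection acts coordinatewise and $\|I-\lambda T_FT_F^\top\|\le1$, so

$$\|(p^{m+1}-\tilde p^{m+1})_F\|\le\|(p^m-\tilde p^m)_F\|+\rho\lambda\kappa^m\Xi .$$

Hence $\|(p^m-\tilde p^m)_F\|\le\lambda\Xi$ for all $m$, and the claim follows.

For (2.5), we use the Lyapunov function of [6] with $q$ in place of a minimizer. Put $\pi^m=p^{m-1}+t_m(p^m-p^{m-1})$. Apply (5.1) with $\rho=1$, $p=\hat p^{m+1}$, and comparison point $(1-t_{m+1}^{-1})p^m+t_{m+1}^{-1}q$. Its last term is nonpositive. Multiplying by $t_{m+1}^2$ and using convexity shows that

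$$2\lambda t_m^2\big(D(p^m)-D(q)\big)+\|\pi^m-q\|^2$$

is nonincreasing. At $m=1$ it is at most $CK^2$, because (5.3) applies to $\pi^1=p^1$. Therefore $\|\pi^m-q\|^2\le CK^2+2\lambda m^2\Gamma(q)$. Finally, $p^m$ is a convex combination of $\pi^1,\dots,\pi^m$. □

Let $E_m$ be the norm of the restriction of $u^m-u^*$ to the wire pixels.

**Proposition 5.3.** *One can choose $i_2$ and integers $m_1<m_2$, all independent of $\xi$, such that $\theta_{m_1}\ge4^k$ and, on $\mathcal G$,*

$$\frac1{m_2}\sum_{m=m_1}^{m_2}E_m\ge k^{-C}2^{-k}.$$

*Proof.* On $\mathcal G$, Lemma 5.1 gives $\Gamma(p^m)\le k^C/\theta_m$, uniformly in $i_2$. Choose a power of two $\Theta$ with $4^k\le\Theta\le k^C4^k$ such that, whenever $\theta_m\ge\Theta$, Lemma 4.3 applies to $p^m$ with $\tau\le\Delta/2$. Set $\omega=1/\Theta$. This is allowed, since $i_2=2k+O(\log k)\le3k$.

Let $m_1$ be the first index with $\theta_{m_1}\ge\Theta$. Choose $m_2>2m_1$ with $\theta_{m_2}\le k^C4^k$ so large that the same bound on the gap gives $Q^8\Gamma(p^{m_2})/\omega\le\Delta$.

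*Step 1: the coordinates in $F^*$ are interior.* By (3.7), $\|p_F^*\|\le CR\sqrt\ell$, where $R\sqrt\ell\asymp k^2$. Lemma 5.2 with $q=p^*$ and (3.6) give

$$\|(p^m-p^*)_F\|\le CR\sqrt\ell .$$

Let $m\ge m_1$, and decompose $p^*-p^m$ as in Lemma 4.3. On the tail this vector is $\delta_{\mathsf L}c_{\mathsf L}+\chi'$, so $|\delta_{\mathsf L}|\le CR$. Lemma 4.3 then gives $\|\delta\|_\infty\le CR$.

Thus $p^m_F$ has the form (3.7) with coefficients $y+\delta$, and $y_j^{\varsigma_j}+\delta_j^{\varsigma_j}\ge\Delta/2$. It follows that

$$|p_i^m|\le\beta_{(i)}-\Delta/2\qquad(i\in F^*,\ m\ge m_1). \tag{5.4}$$

*Step 2: the tail moves late.* Take $z$ and $q$ from Lemma 4.2, and put $\zeta_m=\langle z,p^m\rangle$. For $m\le2m_1$ we have $\theta_m\Gamma(q)\le C$, so Lemma 5.2 gives $\|p_F^m\|\le Ck^{3/2}$. Since $\ell R\asymp k^7$,

$$|\zeta_m|\le Ck^{3/2}\sqrt\ell=o(\ell R)\qquad(m\le2m_1). \tag{5.5}$$

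At $m_2$, Lemma 4.3 gives $\|\delta\|_\infty\le2\Delta$, and hence $\|(p^{m_2}-p^*)_F\|=o(1)$. On the tail, $z=c_{\mathsf L}$ and $p^*=-y_{\mathsf L}c_{\mathsf L}+\chi$. The rest of $p_F^*$ has norm $O(k^{3/2})$. Therefore

$$\zeta_{m_2}=-\ell y_{\mathsf L}+o(\ell R),\qquad\text{and so}\qquad |\zeta_{m_2}-\zeta_{2m_1}|\ge\ell R/2. \tag{5.6}$$

*Step 3: the motion requires an error.* Put $\nu_m=\zeta_{m+1}-\zeta_m$ and $\Sigma=\sum_{m=m_1}^{m_2}E_m$. The vector $T^\top z$ is supported on wire pixels, is orthogonal to $u^*$, and has norm at most $Ck2^{-k}$.

Consider (2.4). For $i\in F^*$ and $m\ge m_1$,

$$\lambda|T_iu^m|=\lambda|T_i(u^m-u^*)|\le C2^{-k}<\Delta/2.$$

By (5.4), the projection does not act on these coordinates. Hence

$$\nu_m=\rho\lambda\langle T^\top z,u^m-u^*\rangle .$$

Summing and using (5.6) gives $\ell R\le Ck2^{-k}\Sigma$.

Now consider (2.5). For $m>m_1$, the coordinates of $p^{m+1}$ in $F^*$ are interior, so again the projection has not acted on them. We have

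$$\frac{t_m-1}{t_{m+1}}=\frac{t_{m-1}^2}{t_mt_{m+1}}\le\frac{t_{m-1}^2}{t_m^2},$$

and therefore

$$|\nu_m|\le\frac{t_{m-1}^2}{t_m^2}|\nu_{m-1}|+Ck2^{-k}(E_m+E_{m-1}). \tag{5.7}$$

We claim that some $m'\in[m_1,2m_1)$ satisfies

$$|\nu_{m'}|\le o(\ell R)/m_1+Ck2^{-k}\Sigma. \tag{5.8}$$

If the $\nu_m$ in this range all have the same sign, this follows from (5.5) by averaging. Otherwise $\nu_{m'-1}\nu_{m'}\le0$ for two consecutive indices in the range. The momentum coefficient is nonnegative, so $|\nu_{m'}|$ is then at most the modulus of the gradient term. That term is bounded by the last term of (5.7), which proves the claim.

Iterating (5.7) from $m'$ gives

$$|\nu_m|\le\frac{t_{m'}^2}{t_m^2}\cdot\frac{o(\ell R)}{m_1}+Ck2^{-k}\Sigma\qquad(m'\le m<m_2).$$

Since $\sum_{m\ge2m_1}t_{m'}^2/t_m^2\le Cm_1$, summing and using (5.6) gives $\ell R\le Ck2^{-k}m_2\Sigma$.

For both schemes we have shown that

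$$\frac\Sigma{m_2}\ge\frac{\ell R\,2^k}{Ck\,\theta_{m_2}}\ge k^{-C}2^{-k}.\qquad\square$$

*Proof of Theorem 2.1.* Let $n_0=Zk^{10}$, and let $n\ge n_0$ be a multiple of $Z$. Place $\lfloor n/n_0\rfloor^2\ge N/(4n_0^2)$ disjoint copies of $\bar u$ on the grid, and fill the rest with background tiles. Define $f_0$ by (3.4), with one term $\Pi^\top b^0$ for each copy. Keep the same $\sigma$.

Call a copy *good* if the noise on its square lies in $\mathcal G$. By Markov's inequality, with probability at least $1-2k^{-2}$ at least half of the copies are good.

Every row of $T$ that meets a wire pixel of a copy is supported in the square of that copy. The argument for (3.5) is pixelwise, so in a good copy it applies to all such rows that lie in $S$. The rows in $F$ involve only wire pixels. By induction, the iterates $u^m$ on the wire pixels of a good copy coincide with those for the same copy on its own $n_0\times n_0$ grid. By Lemma 5.1, so do their limits.

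Apply Proposition 5.3 and the Cauchy–Schwarz inequality to each good copy, and sum over the copies. For some constant $C_2$, there is then an $m\in[m_1,m_2]$ with

$$\|u^m-u^*\|>k^{-C_2}2^{-k}\sqrt N .$$

Given $\epsilon$, let $k$ be the largest integer with $k^{-C_2}2^{-k}\ge\epsilon$. Then $k\asymp L$ and $2^k\ge L^{-C}/\epsilon$. We have $m_\epsilon(f)>m_1$, where $m_1\ge4^k$ for (2.4) and $m_1\ge2^k$ for (2.5). Finally $n_0\le L^C$, $\|f_0\|_\infty\le CL$, $\sigma\ge L^{-C}$, and $2k^{-2}\le1/L$ for small $\epsilon$. □

## 6 Conclusions

For denoising with anisotropic TV and a Haar penalty, the proximity point algorithm started at zero can need $\epsilon^{-2}$ iterations, up to logarithmic factors. This remains true with high probability under Gaussian noise far larger than $\epsilon$. Acceleration lowers the exponent to $1$ and no further. A proof of a better rate must therefore use more about the data than the presence of a small amount of noise.

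The result is asymptotic. The clean image depends on $\epsilon$, and the powers of $\log(1/\epsilon)$ are large and have not been optimized. The proof does not cover a noise level independent of $\epsilon$, isotropic TV, or the split Bregman iteration.
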